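# The Power of Negative Weights in Coresets for Subspace Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strong $\epsilon$-coreset of a set $P\subset\mathbb R^d$ is a weighted point set that preserves, within a factor $1\pm\epsilon$, the sum of distances to every $j$-dimensional subspace. The first such coreset of size polynomial in $d$, due to Feldman, Monemizadeh, Sohler and Woodruff, used negative weights. Later work dispensed with them. We show that under the $\ell_\infty$ distance they cannot be dispensed with, except at a polynomial cost in size. Our results are:

- For every norm, there are coresets with signed weights of size $\tilde O(dj/\epsilon^2+dj^{3/2}/\epsilon)$. Sensitivity sampling gives $\tilde O(dj^2/\epsilon^2)$.
- Under $\ell_\infty$, coresets with positive weights need $dj^2/(W\epsilon^2)$ points, wherever the points are placed. Here $W=j^{o(1)}\log^{O(1)}(d/\epsilon)$.
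- Under $\ell_\infty$, signed coresets that lie in the span of the input, as ours do, need $dj/(W\epsilon^2)$ points. For $\epsilon\le j^{-1/2}$ the two optimal sizes therefore differ by a factor of $j$, up to factors of the form $W$.

The lower bounds assume that $j$ is large, $d\ge2j$, $\log(d/\epsilon)\le j^{1/3}$ and $\epsilon\le1/W$.

## 1 Introduction

A coreset replaces a large data set by a few weighted points on which every candidate solution has nearly the same cost. In subspace approximation the candidates are the $j$-dimensional subspaces of $\mathbb R^d$, and the cost is the sum of distances. With $\ell_p$ distances this is the $F_1(\ell_p)$ problem of Feldman, Monemizadeh, Sohler and Woodruff [6]. They constructed a coreset of $dj^{O(j^2)}\epsilon^{-2}\log n$ points for $n$ input points under $\ell_2$, and announced the extension to $\ell_p$. Their construction subtracts one sample from another, so some of its weights are negative.

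Negative weights also appear in [5], but they have since been treated as a defect. Varadarajan and Xiao [19] removed them. For the Euclidean distance, the dependence on $d$ was removed as well [18, 10, 21], and Lin, Mirrokni and Woodruff [15] recently showed that $\tilde O(j/\epsilon^2)$ positively weighted input points suffice.

For a general norm, the best bound known to us comes from sensitivity sampling [11, 5, 19]. It is the product of three terms: the total sensitivity $O(j)$, the complexity $\tilde O(dj)$ of the set of queries, and $\epsilon^{-2}$. We show that this product is essentially optimal for positive weights, and that negative weights beat it.

**Results and relation to previous work.** Let $\Lambda=\log(d/\epsilon)$ and $W=j^{C/\log\log j}\Lambda^{C}$, for a sufficiently large absolute constant $C$. The lower bounds below assume $j\ge C$, $d\ge 2j$, $\Lambda\le j^{1/3}$ and $\epsilon\le1/W$. For large $j$, these conditions hold whenever $2j\le d\le j^{O(1)}$ and $\epsilon=j^{-c}$ with $c>0$ fixed.

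- For every norm, each input has a signed coreset of size $\tilde O(dj/\epsilon^2+dj^{3/2}/\epsilon)$ in its span (Theorem 4.1). This improves on sensitivity sampling by a factor of $\min\{j,\sqrt j/\epsilon\}$, up to logarithms. The result concerns size only, and we claim no running time.

- Under $\ell_\infty$, positive coresets need $dj^2/(W\epsilon^2)$ points, even if they may use points outside the input (Theorem 5.1(a)). The closest earlier bound that we know is $\tilde\Omega(j/\epsilon^2)$, for subsets of the input under $\ell_2$ [13]. To our knowledge, Theorems 4.1 and 5.1 give the first separation between signed and positive coresets for subspace approximation.

- Under $\ell_\infty$, signed coresets in the span of the input need $dj/(W\epsilon^2)$ points (Theorem 5.1(b)). The coreset of [6] is of this kind. Thus, under $\ell_\infty$, its linear dependence on $d$ cannot be avoided by any coreset of the same kind. For $\epsilon\le j^{-1/2}$, Theorem 4.1 is optimal among such coresets up to a factor $W\Lambda^{O(1)}$.

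- Under $\ell_\infty$, a summary of any form that answers all queries needs $dj^2/(W\epsilon^2)$ bits (Theorem 5.1(c)).

For example, let $d=2j$ and $\epsilon=j^{-1/2}$. Under $\ell_\infty$, the optimal size is $j^{4\pm o(1)}$ with positive weights, and $j^{3\pm o(1)}$ with signed weights in the span. We leave open whether the term $dj^{3/2}/\epsilon$ is necessary, and whether there is a separation for fixed finite $p$.

**Techniques.** The distance $f$ to a subspace is a seminorm. We sample pairs $(u,v)$ of averages of input points and record the slack $f(u)+f(v)-f(u+v)$ in the triangle inequality. These are three points, one with a negative weight. Over all scales the expected slacks telescope to the cost, and their variance is only polylogarithmic. This step adapts antithetic multilevel estimators [9] with a random level [17]. Random sums of input vectors are also used in the sketches of [1, 20, 14].

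Small variance is not enough, because a query chosen after the sample can make a few sampled points very expensive. We cancel these points by hashing, using expansion as in [2]. The key fact is that the bias of hashing is a stable function of the hashed set. Two exchangeable samples therefore have nearly the same bias, and it disappears when one is subtracted from the other.

For the lower bounds, we view the $\ell_\infty$ distance to a subspace as a linear program with about $j$ variables and $d$ constraints. We make this program read from a table with nearly $dj$ entries, at an address held in $O(\Lambda)$ coordinates. The program uses linear programming decoding [7] and the standard encoding of circuits by inequalities [22]. A Hadamard argument, like the one used for clustering in [4], gives the factor $\epsilon^{-2}$. The input consists of nearly $j$ copies of the address space, and a positive coreset must pay for each copy separately.

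### 1.1 Preliminaries

Fix a norm on $\mathbb R^d$, an integer $1\le j<d$ and $0<\epsilon\le1/2$. Logarithms are to base 2, and $\tilde O$ hides powers of $\Lambda$. A *$j$-subspace* is a linear subspace of dimension $j$. For a finite set $Q$ with real weights $w$ and a function $f$, put $Q(f)=\sum_{z\in Q}w(z)f(z)$. Unweighted points have weight one. Let $\mathrm{cost}(Q,F)=Q(\mathrm{dist}(\cdot,F))$.

**Definition 1.1 (Coreset [6]).** A weighted set $Q\subset\mathbb R^d$ is a *strong $\epsilon$-coreset* of $P$ if $|\mathrm{cost}(Q,F)-\mathrm{cost}(P,F)|\le\epsilon\cdot\mathrm{cost}(P,F)$ for all $j$-subspaces $F$. We call it *positive* if all weights are positive, and *signed* if they are unrestricted.

We use two standard inequalities. For $D\ge1$, each fails with probability at most $2e^{-3D}$.

- (Bernstein, Freedman [8].) A martingale with differences at most $R$ in absolute value and total conditional variance at most $V$ moves by $O(\sqrt{DV}+DR)$.
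- (McDiarmid [16].) A function of independent variables, the $i$th of which can change it by at most $R_i$, is within $O(\sqrt{D\sum_i R_i^2})$ of its mean.

By the first, independent copies $\xi_1,\dots,\xi_n$ of a variable $\xi\in[0,R]$ satisfy, with the same failure probability,
$$\frac1n\sum_i\xi_i\le2\,\mathbf E\xi+O(RD/n).\tag{1.1}$$

## 2 Sensitivity Sampling in an Arbitrary Norm

This section adapts standard tools [19, 3] to our setting. Discard the zero points of $P=\{p_i\}$. Let $\mathrm{Opt}$ be the cost of an optimal $j$-subspace. Write $p_i=y_i+r_i$, where $y_i$ is a nearest point of that subspace, and let $Y=\mathrm{Span}\{y_i\}$. If $\mathrm{Opt}=0$, terms involving the $r_i$ are omitted below.

By Lewis's theorem [12, 3], $Y$ has a Euclidean norm $|\cdot|$ for which
$$\sum_{y_i\ne0}y_iy_i^T/|y_i|=I.$$
Taking traces gives $\sum|y_i|\le j$. Hence we can choose probabilities
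$$\pi_i\ge\frac{|y_i|}{2j}+\frac{\|r_i\|}{2\,\mathrm{Opt}}.$$
Let $X$ equal $p_i/\pi_i$ with probability $\pi_i$, and let $K$ be the convex hull of the points $\pm p_i/\pi_i$. A point of $K$ inherits a decomposition $y+r$ with $y\in Y$, $|y|\le2j$ and $\|r\|\le2\,\mathrm{Opt}$. We call $y$ its *$Y$-part*. The $Y$-part of $X$ has second moment matrix $\sum y_iy_i^T/\pi_i\preceq2jI$.

A subspace of cost zero contains $\mathrm{Span}(P)$, so every weighted set in that span handles it correctly. Let $\mathcal F$ consist of the seminorms $f=\mathrm{dist}(\cdot,F)/\mathrm{cost}(P,F)$ for all other $j$-subspaces $F$. Then $\mathbf Ef(X)=P(f)=1$ and $f(r)\le\|r\|/\mathrm{Opt}$.

**Lemma 2.1.** *For each $f\in\mathcal F$ there is a matrix $M_f\succeq0$ of trace at most 4 such that $f(y)^2\le y^TM_fy$ on $Y$. In particular, $f\le6j$ on $K$.*

*Proof.* We have $\sum f(y_i)\le\sum f(p_i)+\sum f(r_i)\le2$. With $\theta_i=y_i/|y_i|$, every $y\in Y$ equals $\sum\langle y,\theta_i\rangle y_i$. The triangle and Cauchy–Schwarz inequalities give $f(y)^2\le2\sum f(y_i)\langle y,\theta_i\rangle^2$, which defines $M_f$. Thus $f(y)\le2|y|$, and $f\le4j+2$ on $K$. □

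**Lemma 2.2.** *There are an integer $D=O(dj\Lambda)$ and a set $\mathcal N\subseteq\mathcal F$ of size at most $e^D$ such that every $f\in\mathcal F$ is within $\epsilon/(6j^2)$ of a member of $\mathcal N$, uniformly on $K$.*

*Proof.* Let $f$ come from $F$. Take an Auerbach basis $b_1,\dots,b_j$ of $F$, that is, unit vectors with $|c_a|\le\|\sum_s c_sb_s\|$ for all $a$ and $c$. For each vector $e_a$ of a fixed orthonormal basis of $Y$, choose $t_a\in e_a/\mathrm{cost}(P,F)+F$ with $\|t_a\|=f(e_a)\le2$. Put $\lambda=\mathrm{Opt}/\mathrm{cost}(P,F)\in[0,1]$. For $y+r\in K$,
$$f(y+r)=\min_{\|c\|_\infty\le12j^2}\Big\|\sum_a\langle y,e_a\rangle t_a+\frac{\lambda r}{\mathrm{Opt}}-\sum_ac_ab_a\Big\|.$$
The restriction on $c$ is harmless because the first two terms together have norm at most $6j^2$. Moving each of $b_a,t_a,\lambda$ by $\delta$ changes this expression by at most $16j^3\delta$. By a volume argument, $\mathcal F$ splits into $(O(j^5/\epsilon))^{2dj+1}$ classes of the required diameter. Take one member of each. □

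We may assume that $D$ exceeds both $j^2$ and a large constant. Bernstein's inequality and a union bound over $\mathcal N$ now give the usual bound.

**Corollary 2.1.** *For every norm, $P$ has a positive strong $\epsilon$-coreset of size $O(dj^2\Lambda/\epsilon^2)$, obtained by averaging independent copies of $X$.*

## 3 From Points to Pairs

The variance of $f(X)$ can be of order $j$. The following procedure reduces it. Let $T=\lceil\log j\rceil+1$, and note that $T\le j$.

> **PAIR**
> 1. Pick $s\in\{0,\dots,T-1\}$ uniformly.
> 2. Let $U$ be the average of $2^s$ independent copies of $X$.
> 3. If $s<T-1$, let $V$ be another such average, drawn independently. Otherwise let $V=-U$.
> 4. Return $(u,v)=(TU/2,\,TV/2)$.

For a fixed $f\in\mathcal F$, write
$$a=f(u)+f(v),\qquad b=\min\{f(u),f(v)\},\qquad c=f(u)+f(v)-f(u+v).$$
The triangle inequality and Lemma 2.1 give $0\le c\le2b\le a\le6Tj$.

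**Lemma 3.1.** *We have $\mathbf Ec=1$, $\mathbf Ea\le T$ and $\mathbf Eb^2\le2T^2$.*

*Proof.* Let $\mu_s$ be the mean of $f(U)$ at level $s$. Then $\mu_0=1$, and $\mu_s\le1$ by convexity, so $\mathbf Ea\le T$. A level $s<T-1$ contributes $\mu_s-\mu_{s+1}$ to $\mathbf Ec$, and the last level contributes $\mu_{T-1}$. The sum is 1.

Below the last level, independence gives $\mathbf E\min\{f(U),f(V)\}^2\le\mathbf E[f(U)f(V)]\le1$. At the last level, $f(U)$ is at most an average of $j$ or more copies of $f(X)\in[0,6j]$. Hence $\mathbf Ef(U)^2\le7$. □

Let $L\ge 1$ be an integer to be chosen later, and put $m=DL^2$ and $n_0=2^{T-1}m$. Draw $n_0$ independent pairs $(u_i,v_i)$, with associated values $a_i,b_i,c_i$.

**Lemma 3.2.** *There is a number $\sigma=\Theta(T(1+\sqrt j/L))$ such that, with probability at least $0.9$, all $f\in\mathcal N$ and all $n\in\{m,2m,4m,\dots,n_0\}$ satisfy*
$$\frac1n\sum_{i\le n}a_i\le\sigma.\tag{3.2}$$

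*Proof.* Let $u_i',v_i'$ be the $Y$-parts of $u_i,v_i$, and put $Z_i=u_i'u_i'^T+v_i'v_i'^T$. By convexity $\mathbf EZ_i\preceq T^2jI$. Also $Z_i$ has Frobenius norm at most $2T^2j^2$. Chebyshev's inequality in this norm shows that $\frac1n\sum_{i\le n}Z_i\preceq21T^2jI$, except with probability $j^2/(100n)$. Since $m\ge j^2$, these probabilities sum to at most $1/50$.

Outside these events, Lemma 2.1 and the bound $a_i\le f(u_i')+f(v_i')+2T$ give $\frac1n\sum_{i\le n} a_i^2=O(T^2j)$ for all $f$. Put $\tau=TL\sqrt j$ and use $a_i\le\min\{a_i,\tau\}+a_i^2/\tau$. The second term averages to $O(T\sqrt j/L)$. By (1.1), the first averages to at most $2T+O(\tau/L^2)$. A union bound over $f$ and $n$ finishes the proof. □

## 4 Signed Coresets

Let $B=DL$. The first procedure below compresses a multiset $A$ of vectors to $BL=m$ points. The second applies it to the differences between consecutive samples.

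> **HASH**$(A)$
> 1. Choose independent uniformly random maps $h_1,\dots,h_L:A\to[B]$.
> 2. For each $s\in[L]$ and $\beta\in[B]$, output $\sum_{z:\,h_s(z)=\beta}z$ with weight $1/L$.

> **SIGNEDCORESET**$(P)$
> 1. Draw the pairs of Section 3. Let $Q_n$ consist of $u_i$ and $v_i$ with weight $1/n$, and $u_i+v_i$ with weight $-1/n$, for $i\le n$.
> 2. For $n=m,2m,\dots,n_0/2$, form the multisets
> $$A_n^+=\tfrac1{2n}\big(\{u_i,v_i:n<i\le2n\}\cup\{u_i+v_i:i\le n\}\big),$$
> $$A_n^-=\tfrac1{2n}\big(\{u_i,v_i:i\le n\}\cup\{u_i+v_i:n<i\le2n\}\big),$$
> where the factor $\frac1{2n}$ scales the vectors.
> 3. Return the union $Q$ of $Q_m$, the sets HASH$(A_n^+)$, and the sets HASH$(A_n^-)$ with their weights negated.

**Theorem 4.1.** *For every norm on $\mathbb R^d$, every $1\le j<d$ and every $0<\epsilon\le1/2$, each finite $P\subset\mathbb R^d$ has a signed strong $\epsilon$-coreset in $\mathrm{Span}(P)$ of size*
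$$O\big(dj\Lambda^8/\epsilon^2+dj^{3/2}\Lambda^5/\epsilon\big).$$

We need three lemmas. Fix $f$, and define the *bias* of hashing by
$$\Gamma(A)=A(f)-\mathbf E\,[\mathrm{HASH}(A)(f)]=A(f)-B\cdot\mathbf Ef(Z_A).$$
Here $Z_A$ is the sum of a random subset of $A$ that contains each element independently with probability $1/B$.

**Lemma 4.1.** *Inserting $z$ into $A$ changes $\Gamma$ by at most $2\min\{f(z),A(f)/B\}$. Replacing an element $z$ by $z'$ changes it by at most $2f(z-z')$.*

*Proof.* Insertion changes $\Gamma$ by $\mathbf E[f(z)+f(Z_A)-f(z+Z_A)]$. This lies between $0$ and $2\min\{f(z),\mathbf Ef(Z_A)\}$, and $\mathbf Ef(Z_A)\le A(f)/B$. Replacement changes each of the two terms of $\Gamma$ by at most $f(z-z')$. □

**Lemma 4.2.** *Let $|A|\ge2$. There is an event $\mathcal E$, not depending on $f$ and of probability at least $1-1/|A|$, with the following property. For each seminorm $f$, except with probability $2e^{-3D}$, either $\mathcal E$ fails or*
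$$|\mathrm{HASH}(A)(f)-A(f)+\Gamma(A)|=O\big(A(f)\log|A|/L\big).$$

*Proof.* For $H\subseteq A$, the number of *collisions* in $H$ is $\sum_s(|H|-|h_s(H)|)$. If $|H|\le D$, this number is stochastically dominated by a binomial variable with $L|H|$ trials and success probability $D/B=1/L$. With $\theta=8\log|A|$, it exceeds $\theta|H|$ with probability at most $(e/\theta)^{\theta|H|}\le|A|^{-8|H|}$. Let $\mathcal E$ be the event that this happens for no such $H$.

Put $S=A(f)$ and order $A$ by decreasing $f$. Reveal the values $h_s(z)$ one at a time, finishing each $z$ before the next, and consider the Doob martingale of $\mathrm{HASH}(A)(f)$. At step $(z,s)$, let $Z_\beta$ be the sum of all other vectors that $h_s$ sends to $\beta$, and put
$$\xi(\beta)=\tfrac1L\,\mathbf E\big[f(z)+f(Z_\beta)-f(z+Z_\beta)\ \big|\ \text{earlier steps}\big].$$
The martingale difference is $\bar\xi-\xi(h_s(z))$, where $\bar\xi$ is the average of $\xi$ over $[B]$. We have
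$$0\le\xi\le2f(z)/L\qquad\text{and}\qquad\bar\xi\le2S/(BL).$$
Moreover, $\xi(\beta)\le2S/(BL)$ if $h_s$ sent no earlier vector to $\beta$.

Consider the first $D$ vectors. Let $\mathrm{col}(z)$ count the $s$ for which $z$ meets an earlier vector. The differences belonging to these vectors have total absolute value at most
$$DL\cdot\frac{2S}{BL}+\frac2L\sum_zf(z)\,\mathrm{col}(z).$$
On $\mathcal E$, the first $i\le D$ values of $\mathrm{col}$ sum to at most $\theta i$. As $f$ is decreasing, summation by parts bounds the display by $2(1+\theta)S/L$.

Every later vector has $f(z)\le S/D$, so its differences are at most $2S/(DL)$. Their total conditional variance is at most
$$\sum_{z,s}\frac{2f(z)}L\cdot\frac{2S}{BL}\le\frac{4S^2}{DL^2}.$$
By Freedman's inequality, these differences sum to $O(S/L)$. □

The bias itself can be large. The next lemma shows that it cancels.

**Lemma 4.3.** *Fix $f$ and $n\in\{m,2m,\dots,n_0/2\}$. Except with probability $4e^{-3D}$, either (3.2) fails for $2n$, or $|\Gamma(A_n^+)-\Gamma(A_n^-)|=O(\sigma/L)$.*

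*Proof.* Put $\tau=2n\sigma/B$ and $\tilde b_i=\min\{b_i,\tau\}$. By (1.1) and Lemma 3.1, except with probability $2e^{-3D}$,
$$\sum_{i\le2n}\tilde b_i^2=O(nT^2+D\tau^2).\tag{4.3}$$
Swap the $i$th and $(n+i)$th pairs with probability $1/2$, independently for each $i\le n$. This does not change the distribution of the sample. It also does not affect (4.3), or (3.2) for $2n$. So fix a sample satisfying both, and view $\Gamma(A_n^+)-\Gamma(A_n^-)$ as a function of the swaps. Its mean is zero, since reversing every swap decision exchanges $A_n^+$ and $A_n^-$.

A swap consists of four conversions between $\{u,v\}/(2n)$ and $\{u+v\}/(2n)$. We bound the effect of one conversion in two ways, using Lemma 4.1.

- If $f(v)\le f(u)$, delete $v$ and then replace $u$ by $u+v$. This changes $\Gamma$ by at most $2b/n$. The other case is symmetric.
- Alternatively, delete $u$ and $v$ and then insert $u+v$. All multisets involved have total $f$-value at most $\sigma$, so the change is at most $6\sigma/B=3\tau/n$.

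Hence the $i$th swap has effect at most $6(\tilde b_i+\tilde b_{n+i})/n$. McDiarmid's inequality and (4.3) bound the deviation by
$$O\big(T\sqrt{D/n}+D\tau/n\big)=O(T/L+\sigma/L)=O(\sigma/L).\qquad\square$$

*Proof of Theorem 4.1.* Take a union bound over $\mathcal N$ and all levels. With positive probability, the conclusion of Lemma 3.2 holds, all events $\mathcal E$ hold, and so do the estimates of Lemmas 4.2 and 4.3. Since $n_0\ge jDL^2$, Bernstein's inequality and Lemma 3.1 let us also require $|Q_{n_0}(f)-1|=O(T/L)$ for all $f\in\mathcal N$.

By construction, $Q_{2n}(f)-Q_n(f)=A_n^+(f)-A_n^-(f)$ and $A_n^\pm(f)\le\sigma$. Lemmas 4.2 and 4.3 show that $\mathrm{HASH}(A_n^+)(f)-\mathrm{HASH}(A_n^-)(f)$ equals this difference up to $O(\sigma\log n_0/L)$. Summing over the levels gives, for all $f\in\mathcal N$,
$$|Q(f)-1|=O\Big(T^2\log n_0\Big(\frac1L+\frac{\sqrt j}{L^2}\Big)\Big).$$
This is at most $\epsilon/2$ when $L$ is a sufficiently large constant multiple of $\Lambda^3/\epsilon+\Lambda^{3/2}j^{1/4}/\sqrt\epsilon$.

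To pass from $\mathcal N$ to $\mathcal F$, let $\|\cdot\|_K$ be the gauge of $K$. Each $u_i$ and $v_i$ has gauge at most $T/2$. By the triangle inequality, $Q_m$ contributes at most $2T$ to $\sum_{z\in Q}|w(z)|\,\|z\|_K$, and each hashed set contributes at most $T$. The total is at most $2T^2\le2j^2$. Replacing $f\in\mathcal F$ by its neighbor in $\mathcal N$ therefore changes $Q(f)$ by at most $\epsilon/3$. So $|Q(f)-1|\le\epsilon$ for all $f\in\mathcal F$.

Finally, $Q$ lies in $\mathrm{Span}(P)$ and has $O(TDL^2)$ points, which is the stated bound. □

## 5 Lower Bounds

From now on the norm is $\ell_\infty$. The notation of this section is independent of Sections 2–4.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds with $W=j^{C/\log\log j}\Lambda^C$. Let $j\ge C$, $d\ge2j$, $\Lambda\le j^{1/3}$ and $\epsilon\le1/W$. Then there is a set $P\subset\{0,1\}^d$ with these properties under the $\ell_\infty$ distance.*

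*(a) Every positive strong $\epsilon$-coreset of $P$ has at least $dj^2/(W\epsilon^2)$ points.*

*(b) Every signed strong $\epsilon$-coreset of $P$ in $\mathrm{Span}(P)$ has at least $dj/(W\epsilon^2)$ points.*

*(c) Any encoding of the subsets of $P$ that determines the cost of every $j$-subspace within a factor $1\pm\epsilon$ uses at least $dj^2/(W\epsilon^2)$ bits on some subset.*

**The intuition behind the construction.** We attach a nonnegative bump function to each vertex of a cube of dimension $O(\Lambda)$, in such a way that the bumps have disjoint supports. A query switches bumps on and off according to a table. It does so exactly, at every point of the span, so even huge weights cannot help a coreset. A small coreset misses half of the bumps, and some table detects this.

### 5.1 Queries as linear programs

Let $E$ be the span of the first $e\le j/2$ coordinate vectors. Call a seminorm $g$ on $E$ *realizable* if
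$$g(x)=\min_w\|Rx+Sw\|_\infty,$$
where the matrices $R,S$ have at most $d/2$ rows and $S$ has at most $j/2$ columns.

**Lemma 5.1.** *If $g$ is realizable, there are $j$-subspaces $F_\theta$ such that $\mathrm{dist}(x,F_\theta)/\theta\to g(x)$ as $\theta\downarrow0$, for all $x\in E$. Hence a strong $\epsilon$-coreset $Q\subset E$ of $P\subset E$ satisfies $|Q(g)-P(g)|\le\epsilon P(g)$.*

*Proof.* Take the subspace $\{(y,\ \theta Ry+Sw,\ 0)\}$, and add unused coordinate directions until its dimension is $j$. There are enough of them since $d/2\le d-j$. Then
$$\mathrm{dist}(x,F_\theta)=\min_{y\in E}\max\{\|x-y\|_\infty,\theta g(y)\}.$$
This is at most $\theta g(x)$, so the minimizer $y$ is within $\theta g(x)$ of $x$. Continuity of $g$ gives the limit. □

Let $\Sigma$ be a system of affine inequalities $s_i(x,w)\ge0$ with $x\in\mathbb R^k$. We call the values $s_i$ *slacks*. Let $\hat s_i(x_0,x,w)$ be the linear form that agrees with $s_i$ at $x_0=1$. For $M>0$, define a seminorm on $\mathbb R^{k+1}$ by
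$$g_{\Sigma,M}(x_0,x)=\min_w\max\Big\{|x_0|,\ \max_i\big|x_0-\hat s_i(x_0,x,w)/M\big|\Big\}.$$
Two facts follow directly from the definition.

- **(F1)** If some $w$ puts all slacks at $x$ in $[0,M]$, then $g_{\Sigma,M}(1,x)=1$.
- **(F2)** For every $x$, some $w$ makes all slacks at least $-\gamma$, where $\gamma=M(g_{\Sigma,M}(1,x)-1)\ge0$.

### 5.2 Reading a table

Put $h=2\lceil\sqrt{\log j}\rceil$. By the Gilbert–Varshamov bound, there is a binary linear *inner code* of length $h$, dimension $h/2$ and distance at least $h/10$. Fix a large constant $c_0$, and then take $C$ large in terms of $c_0$. Table 1 lists the parameters.

| Notation | Meaning |
|---|---|
| $r$ | largest integer with $rh^r2^h\le j/(c_0\Lambda)$ |
| $\lambda,\ M$ | $10^r$ and $2\Lambda+10$ |
| $\eta,\ \kappa$ | $1/(2\Lambda\lambda)$ and $\eta/(2M^2)$ |
| $k_1$ | largest integer with $2^{k_1}\le d/(c_0\Lambda)$ |
| $k_2$ | largest integer with $2\Lambda\cdot2^{k_2}\le(h/2)^r$ |
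| $k_3$ | largest integer with $2^{k_3/2}\le\kappa/(180\epsilon)$ |
| $k,\ N,\ J$ | $k_1+k_2+k_3$, $\ 2^k$ and $\lfloor j/(2k+2)\rfloor$ |

*Table 1: Notation in Section 5.*

We have $r=O(\log j/\log\log j)$. Thus $\lambda$, $2^r$ and $2^h$ are all $j^{O(1/\log\log j)}$, and $(h/2)^r\ge j^{1-O(1/\log\log j)}/\Lambda$. The hypotheses of the theorem give $k_1,k_2,k_3\ge3$ and $k\le2\Lambda$. Multiplying the bounds on the $2^{k_i}$, and using $J=\Omega(j/\Lambda)$, we obtain
$$N/2\ge\frac{dj}{W\epsilon^2},\qquad JN\ge C'\cdot\frac{dj^2}{W\epsilon^2},\tag{5.4}$$
where the constant $C'\ge6$ can be made as large as we wish by increasing $C$.

Write a vertex of $\{0,1\}^k$ as $v=(a,b,c)$, with parts of lengths $k_1,k_2,k_3$. Split $x\in\mathbb R^k$ as $(x^1,x^2,x^3)$ in the same way. A *table* $t$ assigns a vector $t(a,b)\in\{0,1\}^{k_3}$ to each $(a,b)$. Let
$$V_t=\{(a,b,c):\langle t(a,b),c\rangle\equiv0\bmod2\}.$$

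The *outer code* is the $r$th tensor power of the inner code. Its words are indexed by $[h]^r$, and their restrictions to axis-parallel lines are inner codewords. Its dimension is $(h/2)^r\ge k_32^{k_2}$. So we can fix positions $i(b,s)$, for $b\in\{0,1\}^{k_2}$ and $s\in[k_3]$, on which codewords take all possible values. For each $a$, choose a codeword $z_a$ whose bit at $i(b,s)$ is $t(a,b)_s$.

For a real vector $x$ and a Boolean vector $v$, put
$$\Delta(x,v)=\sum_i\big(v_i+(1-2v_i)x_i\big).$$
This is affine in $x$, and equals $\|x-v\|_1$ on the unit cube.

The system $\Sigma_t$ has auxiliary variables $y\in\mathbb R^{[h]^r}$ and $q_1,\dots,q_{k_3-1}$. We set $q_0=q_{k_3}=0$. Its constraints are:

1. $0\le x_i\le1$ for all $i$.
2. $\Delta(y,z_a)/h^r\le\Delta(x^1,a)$ for all $a$.
3. $\Delta(y_i,\omega_i)\le(10/h)\,\Delta(y|_I,\omega)$ for every axis-parallel line $I$, every inner codeword $\omega$ on $I$, and every $i\in I$.
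4. For all $b$, all $s\in[k_3]$ and all bits $\alpha_1,\alpha_2,\alpha_3$,
$$\Delta(q_s,\alpha_1\oplus\alpha_2\alpha_3)\le\Delta(q_{s-1},\alpha_1)+\Delta(y_{i(b,s)},\alpha_2)+\Delta(x^3_s,\alpha_3)+\Delta(x^2,b).$$

Thus item 2 loads row $a$ of the table into $y$, item 3 corrects errors, and item 4 computes a parity. There are $O(\Lambda+d/(c_0\Lambda))$ constraints in all.

Let $\Omega$ be the truncated cube $\{x\in[0,1]^k:\sum_i\min\{x_i,1-x_i\}\ge\eta\}$. Equivalently, $\Omega$ consists of the points of the cube with $\Delta(x,v)\ge\eta$ for every vertex $v$.

**Lemma 5.2.** *(i) Every $v\in V_t$ extends to a solution of $\Sigma_t$ with slacks in $[0,M]$.*

*(ii) If $x$ extends to an assignment with all slacks at least $-\gamma$, where $\gamma\ge0$, then $x$ is within $\ell_\infty$ distance $2\gamma$ of $\mathrm{conv}(\Omega\cup V_t)$.*

*Proof.* (i) For $v=(a,b,c)$, take $y=z_a$, and let $q_s$ be the parity of the first $s$ terms of $\langle t(a,b),c\rangle$. In items 2–4, either both sides vanish, or the right side is at least 1 and the left side lies in $[0,1]$. No right side exceeds $M$.

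(ii) Let $v=(a,b,c)\notin V_t$. Apply item 3 in each of the $r$ directions in turn, using the restrictions of $z_a$, and then apply item 2. For every position $i$ this gives
$$\Delta(y_i,(z_a)_i)\le\lambda\Delta(y,z_a)/h^r+\lambda\gamma\le\lambda\big(\Delta(x^1,a)+2\gamma\big).$$
Now chain item 4 over $s=1,\dots,k_3$, using the bits of the true parity computation for $v$. That computation ends in 1, while $q_{k_3}=0$. Hence
$$1\le k_3\lambda\big(\Delta(x^1,a)+2\gamma\big)+k_3\Delta(x^2,b)+\Delta(x^3,c)+k_3\gamma\le k\lambda\big(\Delta(x,v)+(k+3)\gamma\big).$$
The last step uses $\Delta(x_i,v_i)\ge-\gamma$ for each $i$. Therefore $\Delta(x,v)\ge\eta-(k+3)\gamma$.

Put $x'=(x+2\gamma\mathbf 1)/(1+4\gamma)$. This point lies in the cube, and $\|x-x'\|_\infty=4\gamma\|x'-\tfrac12\mathbf 1\|_\infty\le2\gamma$. For $v\notin V_t$,
$$\Delta(x',v)\ge\frac{\eta+(k-3)\gamma}{1+4\gamma}\ge\eta.$$
So either $x'\in\Omega$, or $\Delta(x',v)<\eta$ for some $v\in V_t$. In the second case, $x'$ is a convex combination of $v$ and the $k$ points at distance $\eta$ from $v$ along edges of the cube. Those $k$ points lie in $\Omega$. □

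### 5.3 Disjoint bumps

Put $p_v=(1,v)\in\mathbb R^{k+1}$. Let $\Sigma_0$ be the system
$$w_i\le x_i,\qquad w_i\le1-x_i,\qquad\sum_iw_i\ge\eta,$$
and let $g_0=g_{\Sigma_0,2M}$. Then
$$g_0(1,x)=1\ \text{ for }x\in\Omega,\qquad g_0(0,x)\le\frac{\|x\|_\infty}{2M},\qquad g_0(z)\le2\|z\|_\infty,\qquad g_0(p_v)\ge1+\kappa.\tag{5.5}$$
The first claim is (F1). The next two follow by taking $w=0$. For the last, (F2) at a vertex gives $w_i\le\gamma$ and $\sum w_i\ge\eta-\gamma$. Hence $\gamma\ge\eta/(k+1)\ge\eta/M$.

For a table $t$, let $n_t=g_{\Sigma_t,M}$ and
$$g_t(z)=\min_{z'}\big(g_0(z-z')+n_t(z')\big).$$
Note that $g_t(z)\le g_0(z)\le2\|z\|_\infty$. The identity $\|\xi\|_\infty+\|\zeta\|_\infty=\max_{i,i',\pm}|\xi_i\pm\zeta_{i'}|$ expresses $g_t$ in the form required in Section 5.1. It uses $O(\Lambda^2+d/c_0)\le d/2$ rows and $h^r+O(\Lambda)\le j/2$ auxiliary variables. So $g_t$, applied to any $k+1$ coordinates of $E$, is realizable.

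**Lemma 5.3.** *There are functions $\beta_v\ge0$ on $\mathbb R^{k+1}$, for $v\in\{0,1\}^k$, such that $\beta_v(p_v)\ge\kappa$, at most one $\beta_v$ is nonzero at any point, and for every table $t$,*
$$g_t=g_0-\sum_{v\in V_t}\beta_v.$$

*Proof.* Let $U$ be the set of linear functionals $u$ with $u\le g_0$. We first show that
$$g_t(z)=\max\{u(z):u\in U,\ |u(p_v)|\le1\text{ for all }v\in V_t\}.\tag{5.6}$$
A linear functional is dominated by $g_t$ exactly when it is dominated by both $g_0$ and $n_t$. If $u\le n_t$, then $|u(p_v)|\le1$ on $V_t$, by (F1) and Lemma 5.2(i).

Conversely, suppose $u\in U$ satisfies these inequalities. By (5.5), $|u(1,x')|\le1$ for all $x'\in\mathrm{conv}(\Omega\cup V_t)$. For arbitrary $x$, put $\gamma=M(n_t(1,x)-1)$. Then (F2), Lemma 5.2(ii) and (5.5) give
$$|u(1,x)|\le1+\frac{2\gamma}{2M}=n_t(1,x).$$
By homogeneity and continuity, $u\le n_t$ everywhere. This proves (5.6).

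If $v\ne v'$, their midpoint lies in $\Omega$. So (5.5) gives $|u(p_v\pm p_{v'})|\le2$ for all $u\in U$, and therefore
$$|u(p_v)|+|u(p_{v'})|\le2.\tag{5.7}$$

Define
$$\beta_v(z)=g_0(z)-\max\{u(z):u\in U,\ |u(p_v)|\le1\}.$$
Then $\beta_v\ge0$, and $\beta_v(p_v)\ge\kappa$ by (5.5). Fix $z$, and choose $u^*\in U$ with $u^*(z)=g_0(z)$. If $|u^*(p_v)|\le1$, then $\beta_v(z)=0$. By (5.7), at most one vertex $v$ violates this inequality.

If there is no such vertex in $V_t$, then $g_t(z)=g_0(z)$, as required. Otherwise, take a maximizer $u$ in the definition of $\beta_v(z)$ and move it toward $u^*$ until $|u(p_v)|=1$. This does not decrease $u(z)$. By (5.7), the new functional satisfies every constraint in (5.6). Hence $g_t(z)=g_0(z)-\beta_v(z)$. □

**Lemma 5.4.** *Let $\nu$ be a finite set in $\mathbb R^{k+1}$ with real weights. If $|\nu(\beta_v)|\ge\kappa$ for at least $N/3$ vertices $v$, then $|\nu(g_t)|\ge15\epsilon N$ for some table $t$.*

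*Proof.* Put $e_v=\nu(\beta_v)$ and $G=2^{k_3}\ge8$. By Lemma 5.3, $\nu(g_t)$ equals a constant independent of $t$, minus
$$\frac12\sum_{a,b}\ \sum_{c\ne0}(-1)^{\langle t(a,b),c\rangle}e_{(a,b,c)}.$$
For a uniformly random $t(a,b)$, the inner sum has variance $\sum_{c\ne0}e_{(a,b,c)}^2$. Its range is at least twice its standard deviation. The entries of $t$ can be chosen separately, so the range of $\nu(g_t)$ over all tables is at least
$$\sum_{a,b}\Big(\sum_{c\ne0}e_{(a,b,c)}^2\Big)^{1/2}\ge\frac1{\sqrt G}\sum_{a,b}\sum_{c\ne0}|e_{(a,b,c)}|\ge\frac{\kappa(N/3-N/G)}{\sqrt G}\ge\frac{\kappa N}{6\sqrt G}\ge30\epsilon N.\qquad\square$$

### 5.4 The proof of Theorem 5.1

Let $P_0=\{p_v:v\in\{0,1\}^k\}$. Divide the first $J(k+1)\le j/2$ coordinates into $J$ blocks, and write $z^{(i)}$ for the $i$th block of $z$. The set $P$ consists of one copy of $P_0$ in each block, with zeros elsewhere. Its span $E$ is the span of these coordinates.

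If a weighted set $Q'\subset\mathbb R^{k+1}$ has at most $N/2$ points, then $Q'(\beta_v)=0$ for at least $N/2$ vertices. For these vertices, $P_0(\beta_v)-Q'(\beta_v)\ge\kappa$. By Lemma 5.4,
$$|P_0(g_t)-Q'(g_t)|\ge15\epsilon N\quad\text{for some table }t.\tag{5.8}$$
Recall also that $P_0(g_t)\le2N$.

**Signed coresets in the span.** Let $Q\subset E$ be a coreset, and let $Q'$ be its projection onto the first block. By Lemma 5.1, $|P_0(g_t)-Q'(g_t)|\le2\epsilon N$ for all $t$. By (5.8), $Q$ has more than $N/2$ points. Together with (5.4), this proves (b).

**Positive coresets.** Let $Q$ be a positive coreset, and suppose it has fewer than $JN/6$ points. Every $j$-subspace containing $E$ has cost zero, and these subspaces intersect in $E$. Hence $Q\subset E$.

The seminorms $\|z^{(i)}\|_\infty$ and $\|z\|_\infty$ are realizable, so
$$\sum_iQ(\|z^{(i)}\|_\infty)\le(1+\epsilon)JN,\qquad Q(\|z\|_\infty)\ge(1-\epsilon)JN.$$
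Assign each point of $Q$ to a block in which it attains its norm. Let $o_i$ be the weighted sum of $\|z^{(i)}\|_\infty$ over the points not assigned to block $i$. Subtracting the two inequalities gives $\sum_io_i\le2\epsilon JN$. The $o_i$ are nonnegative because the weights are.

By Markov's inequality, some block $i$ has $o_i\le6\epsilon N$ and at most $N/2$ assigned points. Let $Q'$ be the projection of those points onto block $i$. Apply Lemma 5.1 to $g_t(z^{(i)})$. The remaining points contribute at most $2o_i$, so for every $t$,
$$|P_0(g_t)-Q'(g_t)|\le2\epsilon N+2o_i\le14\epsilon N.$$
This contradicts (5.8). Together with (5.4), it proves (a).

**Arbitrary encodings.** By the Gilbert–Varshamov bound, there are $2^{\Omega(N)}$ subsets of $P_0$ whose pairwise symmetric differences have size at least $N/3$. Choosing one in each block gives $2^{\Omega(JN)}$ subsets of $P$.

Two of these differ in some block $i$. Let $\nu$ be their signed difference in that block. By Lemma 5.3, $|\nu(\beta_v)|\ge\kappa$ on the symmetric difference. So Lemma 5.4 gives a table with $|\nu(g_t)|\ge15\epsilon N$. If the two subsets had the same encoding, their costs on each $F_\theta$ would differ by at most $\epsilon$ times the sum of these costs. Lemma 5.1 would then give $|\nu(g_t)|\le4\epsilon N$. Hence all the encodings are distinct, and (c) follows from (5.4). □

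**Remark 5.1.** For $p\ge(\ln d)/\epsilon$, the $\ell_p$ and $\ell_\infty$ norms differ by a factor of at most $e^\epsilon$. So (a), and with it the separation from Theorem 4.1, also holds for these $F_1(\ell_p)$ problems after adjusting the constants.
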